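# Local Density of Solutions to the Unforced Critical SQG Equation with Applications to Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual methods test a nonlocal equation on a bounded set, although its operators see the whole space. We determine what the critically dissipative surface quasi-geostrophic (SQG) equation imposes on such a set. Every smooth function of time and space can be approximated on a compact set, uniformly in time and with any number of spatial derivatives, by a global smooth solution of the unforced equation. Only the initial datum is chosen. It is compactly supported and equals the initial value of the target on the given set. Consequently, the equation admits no interior regularity estimate without a tail term. Moreover, a physics-informed loss built from the untruncated operators can tend to zero while the trial functions converge to an arbitrary limit.

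## 1. Introduction

The critical SQG equation
$$\partial_t\psi+R^\perp\psi\cdot\nabla\psi+\Lambda\psi=0,\qquad \Lambda=\sqrt{-\Delta},\quad R=\nabla\Lambda^{-1},\tag{1.1}$$
has unique global smooth solutions for smooth periodic or decaying data [10, 15, 19]. Its operators have infinite range, whereas a numerical method inspects a trial function only on a bounded set. This matters for physics-informed neural networks (PINNs) [21], which are usually neither periodic nor decaying. Abdo, Hu and Lin [1] extended the periodic operators to non-periodic functions as operators $\tilde\Lambda,\tilde R$ of finite range. They penalized the lack of periodicity on a larger box and bounded the error by the resulting loss. Other ways of fitting networks to nonlocal operators appear in [2, 3].

This approach leads to two questions.

1. If $\psi$ solves (1.1) exactly and its initial values are known on a bounded set, what can be said about its evolution there?
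2. Is the finite range of $\tilde\Lambda$ and $\tilde R$ a convenience, or does the error estimate fail for the untruncated operators?

We show that any evolution can occur, up to an arbitrarily small error. Given a smooth function $\phi(t,x)$, a time $T$, a compact set $K$, an integer $n$ and $\epsilon>0$, there is a solution of (1.1) with datum in $C_c^\infty(\mathbb R^2)$ such that
$$\psi(0)=\phi(0)\ \text{ on }K,\qquad \sup_{0\le t\le T}\|\psi(t)-\phi(t)\|_{C^n(K)}<\epsilon .$$
This is **Theorem 4.1**. It implies that the error estimate does fail for the untruncated operators (**Theorem 4.3**).

The closest earlier results are those of Dipierro, Savin and Valdinoci [13, 14], who proved that every function is locally $s$-harmonic, and locally $s$-caloric, up to a small error. Quantitative versions are in [22]. There the equation is linear and holds only in the window, and the exterior values are chosen freely at every time. Here the equation holds everywhere, and our statement is false for the linear equation, since $e^{-t\Lambda}\psi_0$ is harmonic in $(t,x)$. It is also false for the vorticity of the planar Navier–Stokes equations, by the maximum principle. Runge theorems for local parabolic equations [17] require the target to be a solution. Convex integration for SQG [9] produces weak solutions, while ours are smooth and determined by their data.

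The proof has three parts.

- Any $\phi$ solves (1.1) once a suitable external velocity is added. Its stream function is an average of copies of one ridge function, as in a shallow network [7]. The fluid computes this average when it is rotated and translated quickly past a fixed ridge.
- The required rigid motion is generated by initial data on three separated large scales.
- The ridge is generated by a distant shear flow.

The last part is the main difficulty. Dissipation destroys small structures, so the shear must be large in scale and enormous in amplitude, and its profile is not monotone. We first make the solution periodic along the shear, which excludes long waves. We then prove an estimate for the remaining waves that is independent of the amplitude.

Several tools are borrowed. Fast oscillation as a substitute for a control is classical (see [4]). Large-scale layers acting as linear flows are used in [8, 12]. Prescribing a jet and then rescaling comes from [13]. Our energy combines Rayleigh's weight [16] with an arctangent multiplier in the spirit of [5, 24]. We also use an easy case of Bernstein's weighted approximation theorem [20].

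Section 2 fixes the setting, and Section 3 carries out the three steps. Section 4 contains the main theorem and its consequences. Weighted estimates and a localization lemma are proved in Appendices A and B.

## 2. Functional Spaces

Fix $T>0$. We write $x^\perp=(-x_2,x_1)$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$. The rotation by the angle $\alpha$ is $O_\alpha$. Let
$$\mathcal C_L=(\mathbb R/2\pi L\mathbb Z)\times\mathbb R,\qquad H^\infty=\bigcap_nH^n,\qquad C_TY=C([0,T];Y).$$
Fix a radial $\chi\in C_c^\infty$ equal to $1$ on $B_1$, and set $\chi_D=\chi(\cdot/D)$. The operators $\Lambda$ and $R$ annihilate constants.

Since $\operatorname{curl}R^\perp\psi=-\Lambda\psi$, equation (1.1) is the case $v=0$ of
$$\partial_t\psi+u\cdot\nabla\psi=\operatorname{curl}u,\qquad u=R^\perp\psi+v.\tag{2.1}$$
The *external velocity* $v$ is smooth and divergence-free. It has the form $M(t)x+v_0$, where $v_0$ is bounded with all its spatial derivatives. We use two classes of solutions of (2.1) on $[0,T]$.

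- $\mathcal S(v)$ consists of the solutions $m(t)+w$ with $w\in C_TH^\infty(\mathbb R^2)$ and $m'=\operatorname{curl}(Mx)$.
- For bounded $v$ independent of $x_1$, $\mathcal S_{per}(v)$ consists of the solutions $m+w$ with $m$ constant and $w\in C_TH^\infty(\mathcal C_L)$ for some $L\ge1$.

All closures refer to the topology with basic neighborhoods
$$\Big\{\psi':\ \psi'(0)=\psi(0)\text{ on }B_D,\quad \sup_t\|\psi'(t)-\psi(t)\|_{C^n(B_D)}<\epsilon\Big\}.$$

A *ridge velocity* is $v_P=\nabla^\perp P(t,x_2)=(W(t,x_2),0)$, where
$$P(t,y)=\int_{\mathbb R}p(t,\lambda)e^{i\lambda y}\,d\lambda,\qquad p=i\operatorname{sgn}(\lambda)\,p_0(|\lambda|)\,e^{|\lambda|t},\qquad p_0\in C_c^\infty((0,\infty);\mathbb R).\tag{2.2}$$
The function $P$ is real, odd and Schwartz in $y$, and $W=-\partial_yP$ is even.

A *rigid velocity* is $\ell=\dot c(t)+\Omega\,(x-c(t))^\perp$, with $c$ smooth and $\Omega$ constant. The change of frame
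$$\mathcal T_\ell\psi(t,z)=\psi(t,c(t)+O_{\Omega t}z)-2\Omega t$$
is a homeomorphism. By (2.1), it maps $\mathcal S(v)$ onto $\mathcal S(\tilde v)$, where
$$\tilde v(t,z)=O_{-\Omega t}(v-\ell)(t,c+O_{\Omega t}z).\tag{2.3}$$
For $v=0$, the field $\tilde v$ is again rigid.

**Lemma 2.1.** *Let the domain be $\mathbb R^2$, $\mathcal C_L$ or $(\mathbb R/2\pi L\mathbb Z)^2$, with $L\ge1$. Let $n\geq3$ and $\nu\in[0,1]$. Suppose that*
$$\partial_t\psi^a+u^a\cdot\nabla\psi^a+\nu\Lambda\psi^a=h+f,\qquad u^a=R^\perp\psi^a+v,\qquad f\in L^1(0,T;H^\infty).$$
*Assume that all spatial derivatives of $\nabla\psi^a$ and $\nabla u^a$ are bounded, those of order at most $n$ by $K$. There are $c,C>0$, depending only on $n,K,T$, with the following property. If $r_0\in H^\infty$ and $\|r_0\|_{H^n}+\|f\|_{L^1H^n}\le c$, then the equation with $f=0$ has a solution $\psi^a+r$ with $r\in C_TH^\infty$, $r(0)=r_0$, and*
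$$\|r\|_{C_TH^n}\le C(\|r_0\|_{H^n}+\|f\|_{L^1H^n}).$$

*Proof.* The remainder solves
$$\partial_tr+(u^a+R^\perp r)\cdot\nabla r+R^\perp r\cdot\nabla\psi^a+\nu\Lambda r=-f.$$
The usual energy estimate gives $\frac d{dt}\|r\|_{H^n}\le C(K+\|r\|_{H^n})\|r\|_{H^n}+\|f\|_{H^n}$. Higher norms obey linear estimates while $\|r\|_{H^n}$ is bounded. Only derivatives of $u^a$ enter, so the standard local existence argument applies after cutting off the stream function of its affine part. Gronwall's inequality concludes the proof. ∎

## 3. Properties of the Solution Sets $\mathcal S(v)$

### 3.1. Averaging a moving ridge

**Theorem 3.1.** *Every $\phi\in C^\infty([0,T]\times\mathbb R^2)$ lies in the closure of $\bigcup\mathcal T_\ell\,\mathcal S(v_P+\ell)$. The union runs over all ridge velocities $v_P$ and all rigid velocities $\ell$ with $\Omega>0$.*

*Proof.* **Step 1. An exact external velocity.** After modifying $\phi$ outside a large ball, we may assume that it has compact support and zero mean at every time. Then $\partial_t\phi\in\dot H^{-1}$. The equation
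$$\operatorname{div}(\nabla\Psi-\phi\nabla^\perp\Psi)=\partial_t\phi$$
is coercive on $\dot H^1$, because $\nabla^\perp\Psi\cdot\nabla\Psi=0$. The Lax–Milgram theorem and elliptic regularity give a solution with $\nabla\Psi\in C_TH^\infty$. Hence $\phi\in\mathcal S(v)$ with $v=\nabla^\perp\Psi-R^\perp\phi$.

Approximate $v$ in $C_TH^\infty$ by fields $\nabla^\perp H$, where $H=\int\hat H(t,\xi)e^{i\xi\cdot z}d\xi$ is real and $\hat H$ is smooth and supported in an annulus. By Lemma 2.1, it suffices to approximate a function $\phi\in\mathcal S(\nabla^\perp H)$. For such a function, $\phi$ and $\partial_t\phi$ belong to $C_TH^\infty$.

**Step 2. Choice of the ridge.** Let $p_0$ be $A$ times a cutoff equal to $1$ on the radii of the annulus. Put $e(\alpha)=O_{-\alpha}(0,1)$.

Choose a smooth probability density $\kappa\ge c\langle y\rangle^{-2}$ on $\mathbb R$ whose Fourier transform vanishes on the support of $p$. A normalized sum of two translates of a Fejér kernel will do. Define real Schwartz functions $h_{t,\alpha}$ of zero mean by
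$$\int h_{t,\alpha}(y)e^{i\lambda y}dy=\frac{\pi|\lambda|\,\hat H(t,\lambda e(\alpha))}{i\operatorname{sgn}(\lambda)\,e^{|\lambda|t}}.$$
Fix $A$ so large that $\mu_{t,\alpha}=\kappa+h_{t,\alpha}/A$ is positive for all $t,\alpha$. Then $\mu_{t,\alpha}$ is a probability density, and
$$p(t,\lambda)\int e^{i\lambda y}\mu_{t,\alpha}(y)\,dy=\pi|\lambda|\,\hat H(t,\lambda e(\alpha)).\tag{3.1}$$

Let $Q_{t,\alpha}:(0,1)\to\mathbb R$ be its quantile function, which is smooth in all variables. Let $\tau$ be smooth and $2\pi$-periodic, with values in $(0,1)$, and uniformly close to $|\beta|/\pi$ on $[-\pi,\pi]$. Set $\Gamma(t,\alpha,\beta)=Q_{t,\alpha}(\tau(\beta))$. By the choice of $\tau$, the mean of $e^{i\lambda\Gamma}$ over $\beta$ is as close as we wish to the integral in (3.1), uniformly on the support of $p$.

**Step 3. Fast motion.** Take $\Omega=N^2$ and $c(t)=(0,\Gamma(t,\Omega t,Nt))$. By (2.3), $\mathcal T_\ell\mathcal S(v_P+\ell)=\mathcal S(\nabla^\perp P_N)$, where
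$$P_N(t,z)=P\big(t,\,c_2(t)+e(\Omega t)\cdot z\big).$$
All spatial derivatives of $P_N$ are bounded independently of $N$ and $\tau$. With $s_j=(\alpha+2\pi j)/\Omega$, we have
$$I(t,z):=\int_0^t(P_N-H)\,ds=\int_0^{2\pi}\!\!\int_{\mathbb R}J(t,\alpha,\lambda)e^{i\lambda e(\alpha)\cdot z}\,d\lambda\,d\alpha,$$
$$J=\frac1\Omega\sum_{0\le s_j\le t}p(s_j,\lambda)e^{i\lambda\Gamma(s_j,\alpha,Ns_j)}-\frac{|\lambda|}2\int_0^t\hat H(s,\lambda e(\alpha))\,ds.$$
As $N\to\infty$, the Riemann sum converges uniformly to $\frac1{2\pi}\int_0^t$ of the $\beta$-mean of $pe^{i\lambda\Gamma}$. By (3.1), $J$ is therefore uniformly small if we choose first $\tau$ and then $N$. It is supported in a fixed compact subset of $\{\lambda\neq0\}$. Plancherel's theorem shows that $I$ is as small as we wish in any $C_TH^n$.

Set $\zeta=\Delta I-\nabla^\perp I\cdot\nabla\phi$, so that $\zeta(0)=0$. The function $\phi+\zeta$ solves (2.1) with $v=\nabla^\perp P_N$, up to the error
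$$-\nabla^\perp I\cdot\nabla\partial_t\phi+\big(R^\perp(\phi+\zeta)+\nabla^\perp P_N\big)\cdot\nabla\zeta+R^\perp\zeta\cdot\nabla\phi+\Lambda\zeta .$$
This error is small in $C_TH^n$, and Lemma 2.1 applies with $K$ independent of $N$ and $\tau$. ∎

### 3.2. Generating a rigid velocity

We first replace an affine velocity by the velocity of a large-scale solution. The ridge does not decay in $x_1$, so its effect is not square integrable. This is harmless when distant particles cross the ridge quickly, which is condition (B3) below.

**Lemma 3.2.** *Let $v_P$ be a ridge velocity, possibly zero, and let $\ell,\ell_j$ be affine external velocities. Let $\bar\psi_j\in\mathcal S(\ell_j)$ have total velocity $\bar u_j$. Assume the following.*

- **(B1)** *The functions $\nabla\bar u_j$, $\partial_t\nabla\bar u_j$, $\nabla\bar\psi_j$, $\partial_t\nabla\bar\psi_j$, $x_1\nabla^2\bar\psi_j$, and each of their spatial derivatives, are bounded uniformly in $j$.*
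- **(B2)** *$\bar u_j\to\ell$ and $\nabla\bar\psi_j\to0$ in $C^1([0,T];C^\infty_{loc})$.*
- **(B3)** *If $P\neq0$, there are $c,D_0>0$ such that $\bar u_{j,2}(t,x_1,0)/x_1\ge c$ for $|x_1|\ge D_0$.*

*Then $\mathcal S(v_P+\ell)\subset\overline{\bigcup_j\mathcal S(v_P+\ell_j)}$.*

*Suppose instead that $\bar\psi_j\in C_TH^\infty(\mathcal C_{L_j})$ solve (1.1), with $L_j\to\infty$, and are odd under the glide reflection $(x_1,x_2)\mapsto(x_1+\pi L_j,-x_2)$. If (B1)–(B3) hold for $|x_1|\le\pi L_j/2$, then $\mathcal S(v_P+\ell)\subset\overline{\mathcal S_{per}(v_P)}$.*

*Proof.* The function $\bar\psi_j+w$ solves (2.1) with the additional velocity $v_P$ exactly when
$$\mathcal N_j(w):=\partial_tw+(\bar u_j+v_P+R^\perp w)\cdot\nabla w+R^\perp w\cdot\nabla\bar\psi_j+\Lambda w+W\partial_1\bar\psi_j+\partial_2W=0 .$$
Define $\mathcal N$ in the same way, with $\ell$ and $0$ in place of $\bar u_j$ and $\bar\psi_j$. An element $m(t)+w$ of $\mathcal S(v_P+\ell)$ satisfies $\mathcal N(w)=0$.

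Put $\sigma_j=\bar u_{j,2}(t,x_1,0)$ and $\beta_j=\partial_1\bar\psi_j(t,x_1,0)$. Let $\chi^0(x_1)$ be smooth, zero for $|x_1|\le D_0$ and one for $|x_1|\ge2D_0$. Define
$$\gamma_j=-\chi^0\,\frac{W-\beta_jP}{\sigma_j},$$
with $\gamma_j=0$ if $P=0$, and let $\gamma$ be its pointwise limit. Then $\sigma_j\partial_2\gamma_j=-\chi^0(\partial_2W+\beta_jW)$. By (B1)–(B3),
$$|\bar u_j|\le C\langle x\rangle,\qquad |\bar u_{j,2}-\sigma_j|\le C|x_2|,\qquad |\partial_1\bar\psi_j-\beta_j|\le C|x_2|\langle x_1\rangle^{-1}.$$
Also $\partial_t\gamma_j=O(\langle x_1\rangle^{-1})$ and $\partial_1\gamma_j=O(\langle x_1\rangle^{-2})$, with rapid decay in $x_2$. Consequently
$$\gamma_j\qquad\text{and}\qquad\partial_t\gamma_j+\bar u_j\cdot\nabla\gamma_j+W\partial_1\bar\psi_j+\partial_2W\tag{3.2}$$
are $O(\langle x_1\rangle^{-1}\langle x_2\rangle^{-2})$, as is each of their spatial derivatives. This majorant is in $L^2$, so both quantities converge in $C_TH^\infty$.

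Let $w_{j,D}=\gamma_j+\chi_D(w-\gamma)$ and $w_D=\gamma+\chi_D(w-\gamma)$. By (3.2) and (B2), $\mathcal N_j(w_{j,D})\to\mathcal N(w_D)$ in $L^1H^n$ as $j\to\infty$.

Next, $(\partial_t+\ell\cdot\nabla)(w-\gamma)\in L^\infty H^\infty$, by $\mathcal N(w)=0$ and (3.2). The function $\ell\cdot\nabla\chi_D$ is uniformly bounded with its derivatives and vanishes on $B_D$. Hence $\mathcal N(w_D)\to0$ in $L^1H^n$ as $D\to\infty$.

By (2.1) and (B2), $\bar\psi_j-\bar\psi_j(0,0)\to m(t)-m(0)$ locally. Thus $\bar\psi_j+w_{j,D}$ plus a constant converges to $m+w$ on $B_D$. Apply Lemma 2.1, choosing first $D$ and then $j$. A small compactly supported $r_0$ restores the initial values on any fixed ball.

In the periodic case, define $w_{j,D}$ as above for $|x_1|\le\pi L_j/2$, and extend it oddly under the glide reflection. This extension is smooth. Indeed, $P$ is odd and $W$ is even, so the formula for $\gamma_j$ has this symmetry away from the cutoff. The symmetry is also preserved by $\mathcal N_j$.

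It remains to compare the operators on the cylinder with those on the plane. By boundedness and density, it suffices to do so for a fixed function in $C_c^\infty$. The kernels are $O(|x|^{-2})$, so the images of this function contribute $O(1/L_j)$ in $H^n$ of the strip. The rest of the argument is unchanged. ∎

**Theorem 3.3.** *Let $v_P$ be a ridge velocity and $\ell$ a rigid velocity. If $\Omega>0$ or $P=0$, then $\mathcal S(v_P+\ell)\subset\overline{\mathcal S_{per}(v_P)}$.*

*Proof.* Let $c_*$ be a trajectory of an affine field $M(t)x+V(t)$, and let $\nu=1/L$. If
$$\partial_t\Theta^\nu+(MX+R^\perp\Theta^\nu)\cdot\nabla\Theta^\nu+\nu\Lambda\Theta^\nu=0,\tag{3.3}$$
then $m(t)+L\,\Theta^\nu(t,(x-c_*)/L)$ solves (2.1) with that field. These functions will be our $\bar\psi_j$.

If a smooth solution $\Theta^0$ exists on $[0,T]$, Lemma 2.1 gives solutions $\Theta^\nu\to\Theta^0$ in $C_TH^\infty$ with the same datum. On the plane our data are compactly supported. The functions $X_i\Theta^\nu$ then solve a linear transport-diffusion system with sources $(R^\perp\Theta^\nu)_i\Theta^\nu$ and $\nu[\Lambda,X_i]\Theta^\nu$. The commutator is a Riesz transform, so $X_i\Theta^\nu$ also converges in $C_TH^\infty$. By (3.3), so does $\partial_t\Theta^\nu$. This verifies (B1) in Steps 1–3.

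An even datum gives an even solution, for which $R^\perp\Theta^\nu$ and $\nabla\Theta^\nu$ vanish at $X=0$. In that case (B2) holds, with limit
$$Mx+V+\nabla R^\perp\Theta^0(t,0)(x-c_*).\tag{3.4}$$

**Step 1. A weak strain.** Work on $\mathcal C_1$ with $M=V=c_*=0$. Take the datum $\epsilon\Lambda\big(-\cos X_1\,h(X_2)\big)$, where $h\in C_c^\infty$ is even and equals $1$ near $0$. This datum is even, and it is odd under the glide reflection. Near $X_2=0$ its velocity is $(0,\epsilon\sin X_1)$.

For small $\epsilon$, the inviscid solution exists on $[0,T]$ and has the form $\epsilon\tilde\Theta(\epsilon t)$. On $X_2=0$ we have $R_1\Theta^\nu=\epsilon\sin X_1+O(\epsilon^2+\nu)$ in $C^1$, and this function vanishes at $X_1=0$. This gives (B3), and Lemma 3.2 yields
$$\mathcal S(v_P+M_\epsilon x)\subset\overline{\mathcal S_{per}(v_P)},\qquad M_\epsilon(t)=\epsilon\tilde M(\epsilon t),\qquad\tilde M(0)X=(0,X_1).\tag{3.5}$$
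In particular, $(M_\epsilon)_{21}\ge\epsilon/2$.

**Step 2. An arbitrary translation.** Let $\tilde F'=\tilde M\tilde F$ with $\tilde F(0)=\mathrm{Id}$, and put $F(t)=\tilde F(\epsilon t)$. Work on the plane with $M=M_\epsilon$ and $V=c_*=0$. Take the datum $\nu g$, where $g\in C_c^\infty(\mathbb R^2\setminus\{0\})$.

The function $\nu g\circ F^{-1}$ solves (3.3) up to $O(\nu^2)$. Hence $\Theta^\nu/\nu\to g\circ F^{-1}$ in the sense described above. The total velocities are $M_\epsilon x+O(1)$, which gives (B3). They converge to $M_\epsilon x+V_\epsilon$, where
$$V_\epsilon(t)=\int\mathcal K(\tilde F(\epsilon t)Y)\,g(Y)\,dY,\qquad \mathcal K(X)=\frac{X^\perp}{2\pi|X|^3}.$$
Therefore
$$\mathcal S(v_P+M_\epsilon x+V_\epsilon)\subset\overline{\mathcal S(v_P+M_\epsilon x)}.\tag{3.6}$$

We claim that $g=g_\epsilon$ can be chosen so that $V_\epsilon\to\dot c$ in $C^1[0,T]$, where $c$ is the curve defining $\ell$. In complex notation, $\tilde F(\tau)Y=A(\tau)Y+B(\tau)\bar Y$, with $A(0)=1$, $B(0)=0$ and $B'(0)=i/2$. For $|Y|=1$ and small $\tau$,
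$$\mathcal K(\tilde F(\tau)Y)=\frac i{2\pi}\,Y\,(A+B\bar Y^2)^{-1/2}(\bar A+\bar BY^2)^{-3/2}.$$
Let $\mathcal K_j$ be the $j$-th derivative in $\tau$ at $\tau=0$. On the unit circle it is a trigonometric polynomial with frequencies in $[1-2j,1+2j]$. Its top coefficient is $\frac i{2\pi}j!\binom{-3/2}{j}(-i/2)^j\ne0$. Thus all the functions $\mathcal K_j,\bar{\mathcal K}_j$ are linearly independent.

Given a polynomial $V$ of degree $d$, we can therefore find a real $g_\epsilon=O(\epsilon^{-d})$ in a fixed finite-dimensional space with $\int\mathcal K_jg_\epsilon=\epsilon^{-j}V^{(j)}(0)$ for $j\le d$. Taylor's formula gives $V_\epsilon=V+O(\epsilon)$ in $C^1$. The claim follows by the density of polynomials and a diagonal choice.

**Step 3. A rotation.** Let $c_\epsilon$ be the trajectory of $M_\epsilon x+V_\epsilon$ starting at $c(0)$. Then $c_\epsilon\to c$ in $C^2$. Take $M=M_\epsilon$, $V=V_\epsilon$ and $c_*=c_\epsilon$.

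Choose a radial datum $\Theta_\Omega\in C_c^\infty$ with $\nabla R^\perp\Theta_\Omega(0)X=\Omega X^\perp$. If $\Omega>0$, choose it nonpositive and radially nondecreasing. Then $R_1\Theta_\Omega(X_1,0)/X_1>0$ for every $X_1$, including $X_1=0$. This follows by pairing $Y_1$ with $-Y_1$ in $R_1\Theta=\frac1{2\pi}\int|X-Y|^{-1}\partial_1\Theta(Y)\,dY$.

The datum is stationary when $M=\nu=0$. For small $\epsilon$, Lemma 2.1 therefore gives an inviscid solution $\Theta^0=\Theta_\Omega+O(\epsilon)$, with $\partial_t\Theta^0=O(\epsilon)$ and support in a fixed ball.

If $\Omega>0$, then $\Theta^0\le0$ and $R_1\Theta^0(t,X_1,0)/X_1\ge0$. On a large fixed interval this holds by closeness to $\Theta_\Omega$, and outside it holds by the sign of the kernel. It follows that $R_1\Theta^\nu(t,X_1,0)/X_1\ge-o(1)$ as $\nu\to0$. Together with $(M_\epsilon)_{21}\ge\epsilon/2$, this gives (B3). Writing $\ell_\epsilon$ for the field (3.4), we obtain
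$$\mathcal S(v_P+\ell_\epsilon)\subset\overline{\mathcal S(v_P+M_\epsilon x+V_\epsilon)}.\tag{3.7}$$

**Step 4. Conclusion.** As $\epsilon\to0$, the coefficients of $\ell_\epsilon$ converge to those of $\ell$ in $C^1[0,T]$. Apply Lemma 3.2 to spatially constant solutions in $\mathcal S(\ell_\epsilon)$. Here (B3) follows from $\Omega>0$. Thus $\mathcal S(v_P+\ell)\subset\overline{\bigcup_\epsilon\mathcal S(v_P+\ell_\epsilon)}$, and (3.5)–(3.7) finish the proof. ∎

### 3.3. Generating a ridge velocity

We now write $y=x_2$ and $z=y+it$. Define
$$\Phi_*(z)=i\int_0^\infty\lambda p_0(\lambda)e^{-i\lambda z}\,d\lambda .$$
This entire function is Schwartz on horizontal lines, and
$$\operatorname{Im}\Phi_*=W/2,\qquad R^\perp\operatorname{Re}\Phi_*=-v_P/2,\qquad(\partial_t+\Lambda)\operatorname{Re}\Phi_*=\operatorname{curl}v_P .$$
In contrast, let $\Phi$ be rational, $O(1/z)$ at infinity, and without poles in the closed upper half-plane. Then $(\partial_t+\Lambda)\operatorname{Re}\Phi=0$ and $R^\perp\operatorname{Re}\Phi=(\operatorname{Im}\Phi,0)$. The difference $Z=\Phi-\Phi_*$ therefore satisfies
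$$R^\perp\operatorname{Re}Z=v_P+(\operatorname{Im}Z,0),\qquad(\partial_t+\Lambda)\operatorname{Re}Z=-\operatorname{curl}v_P.\tag{3.8}$$
So $\operatorname{Re}Z$ plays the role of the external velocity wherever $Z$ is small. Far away $Z$ will be huge, and we need it to vary slowly there.

**Lemma 3.4.** *Let $\epsilon,\eta\in(0,1)$. There are an odd integer $d\ge3$ and a polynomial $q$ of degree $d$ such that, for all large $L$, the function $Z=q(z)(1-iz/L)^{-d-1}-\Phi_*$ has the following properties.*

- **(Z1)** *For $|\operatorname{Re}z-y|\le1$ and $|\operatorname{Im}z|\le T+1$,*
$$Z'(z)=i\rho(y)e^{i\alpha(y)}(1+O(\epsilon)),\qquad\alpha(y)=\arctan\frac y{dL}+(d+2)\arctan\frac yL .$$
- **(Z2)** *$0<\rho\le\min(\eta e^{\epsilon|y|},C_qL^{d-1})$ and $|(\log\rho)'|\le2\epsilon$. Moreover, $\rho\gtrsim_q L^{d-1}$ when $y/L$ lies in a fixed compact subset of $\mathbb R\setminus\{0\}$.*
- **(Z3)** *$|Z(it)|\le C\eta$ for $0\le t\le T$.*

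*The constant in $O(\epsilon)$ and the constant $C$ depend only on $T$.*

*Proof.* Consider the norm $\sup e^{-\epsilon|\operatorname{Re}z|}|f(z)|$ on the strip $|\operatorname{Im}z|\le T+2$. For $|\tau|\le\epsilon/2$, expanding $e^{-i\tau z}$ gives a convergent series for $z^je^{-i(\lambda+\tau)z}$ in terms of the functions $z^le^{-i\lambda z}$. By induction, all these functions lie in the closure of the polynomials. So does $\Phi_*$.

Choose a polynomial $q_0$ with $|q_0-\Phi_*|\le\frac12\epsilon\eta\cosh(\epsilon\operatorname{Re}z)$ on the strip. Let $E$ be the Taylor polynomial of $\epsilon^{-1}\sinh(\epsilon z)$ of odd degree $d$. On the real line, $E'$ increases to $\cosh(\epsilon y)$ as $d\to\infty$. Hence we can fix $d>\deg q_0+1$ such that
$$|q_0-\Phi_*|\le\epsilon\eta\,E'(\operatorname{Re}z)\quad\text{on the strip.}$$
The even-degree Taylor polynomials of the exponential are positive on $\mathbb R$. This gives $|E^{(j+1)}(y)|\le\epsilon^jE'(y)$ for all $j$. Set $q=q_0+i\eta E$. By Taylor's formula and Cauchy's estimates, in the range of (Z1),
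$$q'(z)-\Phi_*'(z)=i\eta E'(y)(1+O(\epsilon)).$$

Let $\Xi(Y)=(1+iY/d)(1-iY)^{-d-2}$. Since $(d+1)q-zq'=zq'/d+O_q(\langle z\rangle^{d-1})$, differentiation gives
$$Z'=\Xi(z/L)\big(q'-\Phi_*'+O_q(E'(y)/L)\big)+\big(\Xi(z/L)-1\big)\Phi_*' .$$
Put $\rho=\eta E'(y)|\Xi(y/L)|$, so that $\rho\geq c_q\langle y\rangle^{-2}$. The last term above is $O_q(L^{-1}\langle y\rangle^{-2})$. Also $\Xi(z/L)=\Xi(y/L)(1+O_d(1/L))$ and $\arg\Xi(y/L)=\alpha(y)$. This proves (Z1).

Property (Z2) follows from the formula for $\rho$. Property (Z3) follows from $|q-\Phi_*|(it)\le C\eta$. ∎

Let $U=\operatorname{Im}Z$ and $b+iS=Z'$, and fix a large integer $J$. By (Z1) and Cauchy's estimates,
$$S=\rho(\cos\alpha+O(\epsilon)),\qquad b=\rho(-\sin\alpha+O(\epsilon)),\qquad|\partial^\beta_{t,y}(b,S)|\le C\epsilon\rho\quad(1\le|\beta|\le J).\tag{3.9}$$
The shear acts on perturbations through
$$\mathcal L=U\partial_1+bR_1 .$$

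Consider real functions $f$ on $\mathcal C_1$ with zero mean in $x_1$. Let $(k,\xi)$ be the Fourier variables, so that $|k|\ge1$. Let $\mathfrak m$ be the multiplier $\arctan(\xi/k)$. We use the norms $\|f\|_{\sigma,h}^2=\int h(y)|\Lambda^\sigma f|^2$ of Appendix A.

The next lemma is the key estimate. Where the shear rate $S$ degenerates, we use the weight $1/|b|$, for which $\mathcal L$ is exactly antisymmetric. Elsewhere, the multiplier $\mathfrak m$ extracts a damping term that absorbs all errors.

**Lemma 3.5.** *Fix $n\ge3$ and $\delta\in(0,1)$, and let $\epsilon$ be sufficiently small in terms of $n,T,\delta$. For every $\eta\in(0,1)$ and all large $L$, there are functions $a(t,y)>0$ and $s(t,y)$ with the following properties.*

- **(A1)** *$|\partial^\beta a|\le C\epsilon a$ for $1\le|\beta|\le J$, and $|\partial^\beta s|\le C\delta a$ for $|\beta|\le J$.*
- **(A2)** *$1+\rho^{2n+1}\le Ca$ and $a\le Ce^{(2n+2)\epsilon|y|}$.*
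- **(A3)** *With $\mathcal M=s\mathfrak m+\mathfrak ms$ and $\mathcal A=a+\mathcal M$,*
$$(\mathcal Lf,\mathcal Af)_{L^2}\ge-C\|f\|_{0,a}^2 .$$

*The constant $C$ depends only on $n$, $T$ and $J$.*

*Proof.* **Step 1. The weights.** Let $\kappa$ and $\zeta$ be fixed smooth functions of $\cos\alpha(y)$ such that:

- $0\le\kappa\le1$, with $\kappa=1$ where $|\cos\alpha|\le\frac12$ and $\kappa=0$ where $|\cos\alpha|\ge\frac34$;
- $|\zeta|\le1$ and $\zeta\cos\alpha\ge0$, with $\zeta=0$ where $|\cos\alpha|\le\frac14$ and $|\zeta|=1$ where $|\cos\alpha|\ge\frac12$.

Their derivatives in $y$ are $O_d(1/L)$. Since $d$ is odd, $|\cos\alpha|\to1$ as $|y|/L\to\infty$. Thus $\kappa$ is supported in a set $2c_0L\le|y|\le L/c_0$, with $c_0=c_0(d)$. On its support, $|b|\simeq\rho$ and $1\le|b|\le L^d$ for large $L$.

Let $\varphi$ be a mollification at unit scale of $(n+1)\epsilon\min(|y|,c_0L)$. Define
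$$a=e^{2\varphi}|b|^{-\kappa},\qquad s=\delta a\,\zeta^{2d+1},\qquad g=\delta a\,(|\zeta|+L^{-1/2})^{2d+1}.$$
The derivatives of $\log a$ are $O(\epsilon)+O_q(L^{-1}\log L)$, by (3.9). The derivatives of $\zeta^{2d+1}$ are at most $C_dL^{-1/2}(|\zeta|+L^{-1/2})^{2d+1}$. This proves (A1), and also
$$|s|\le g\le2\delta a,\qquad|\partial_y^js|\le C\epsilon g\quad(1\le j\le J).\tag{3.10}$$
For $|y|\le c_0L$, property (A2) follows from $\rho\le e^{\epsilon|y|}$. For $|y|\ge c_0L$, the weight $a$ is exponentially large in $L$, while $\rho$ is at most polynomial in $L$. The weights $a$, $g$ and $g\rho$ are admissible in the sense of Appendix A.

Where $|\cos\alpha|<\frac12$, the product $ab=\pm e^{2\varphi}$ is locally constant. Elsewhere $g\ge\delta a$. Hence
$$|\partial_y^j(ab)|\le C(\epsilon/\delta)\,g\rho\quad(1\le j\le J).\tag{3.11}$$
By (3.9), $sS\ge\frac15\delta a|\zeta|^{2d+1}\rho\ge0$. Moreover,
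$$(|\zeta|+L^{-1/2})^{2d+1}\le2|\zeta|^{2d+1}+C_dL^{-d-1/2}.$$
Since $\rho\le C_qL^{d-1}$, for large $L$ we obtain
$$g\rho\le10\,sS+a.\tag{3.12}$$

**Step 2. The quadratic form.** On the $k$-th mode, $\mathcal L=ik(U+bG)$, where $G=(k^2-\partial_y^2)^{-1/2}$. Put $\mathcal D=\int g\rho|R_1f|^2$. We use the operators $T_{F,\mathfrak q}$ of Appendix A. By Lemma A.1, if $\mathfrak q$ has order $-2$ and $F$ has size $g\rho$, then the quadratic form of $k^2T_{F,\mathfrak q}$ is $O(\mathcal D)$. We examine three terms, with a sum over $k$ understood.

First, by (3.11),
$$\operatorname{Re}(\mathcal Lf,af)=\tfrac{ik}2\big([ab,G]f,f\big)=O(\epsilon/\delta)\,\mathcal D .$$

Second, $\operatorname{Re}(ikUf,\mathcal Mf)=\frac{ik}2([\mathcal M,U]f,f)$. Since $\partial_\xi\mathfrak m=k/(k^2+\xi^2)$, formula (A.1) gives
$$\tfrac{ik}2[\mathcal M,U]=k^2T_{F,G^2},\qquad F=\frac{s(y)+s(y')}2\int_0^1S(y+\tau(y'-y))\,d\tau .$$
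By (3.9) and (3.10), $F-(sS)(y)$ has size $C\epsilon g\rho$. So does the amplitude of $[sS,G]$. Therefore
$$\operatorname{Re}(ikUf,\mathcal Mf)=\int sS|R_1f|^2+O(\epsilon)\,\mathcal D .$$

Third, $\operatorname{Re}(ikbGf,\mathcal Mf)=\frac{ik}2\big((\mathcal MbG-Gb\mathcal M)f,f\big)$. We have
$$\mathcal MbG-Gb\mathcal M=2[sb,\mathfrak mG]+\mathcal B-\mathcal B^*,\qquad\mathcal B=s[\mathfrak m,b]G+[\mathfrak m,sb]G .$$
Each term has order $-2$ and size $C\epsilon g\rho$. As $|k|\le k^2$, this contribution is $O(\epsilon)\mathcal D$.

Altogether,
$$(\mathcal Lf,\mathcal Af)\ge\int sS|R_1f|^2-C(\epsilon/\delta)\,\mathcal D .$$
If $10C\epsilon\le\delta$, then (3.12) bounds the right-hand side from below by $-\int a|R_1f|^2\ge-C\|f\|_{0,a}^2$. ∎

**Theorem 3.6.** *For every ridge velocity, $\mathcal S_{per}(v_P)\subset\overline{\mathcal S_{per}(0)}$.*

*Proof.* The scaling $(t,x)\mapsto(Lt,Lx)$ preserves (2.1) and the class of ridge velocities. After changing $T$ and subtracting a constant, we may thus consider a solution $\bar\psi\in C_TH^\infty(\mathcal C_1)$, with velocity $\bar u=R^\perp\bar\psi+v_P$. By Lemma 2.1, we may assume that $\bar\psi(0)$ has compact support. Fix $n\ge3$ and $D$.

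**Step 1. Decay of the nonzero modes.** The function $f=\partial_1\bar\psi$ has zero mean in $x_1$ and solves
$$\partial_tf+\bar u\cdot\nabla f+R^\perp f\cdot\nabla\bar\psi+\Lambda f=0.$$
Use smooth bounded admissible weights $h$ increasing to $e^{\langle y\rangle/20}$, with $|h^{(j)}|\le C_jh$. Lemma A.1 and (A.2) give $\frac d{dt}\|f\|_{0,h}^2\le C\|f\|^2_{0,h}$. Interpolating with the $H^\infty$ bounds, we find
$$|\nabla^j\partial_1\bar\psi|+|\nabla^jR_1\bar\psi|\le C_je^{-|y|/50}.\tag{3.13}$$

**Step 2. The remainder.** We choose the parameters in the order $\delta,\epsilon,\eta,L$. The constants below do not depend on them, provided $\delta$ and $\epsilon$ are small and $L$ is large.

By (3.8), the function $\psi=\bar\psi+\operatorname{Re}Z+r$ solves (1.1) if and only if
$$\partial_tr+\mathcal Lr+\tilde u\cdot\nabla r+R^\perp r\cdot\nabla\bar\psi+\Lambda r=-\mathcal L\bar\psi,\qquad\tilde u=\bar u+R^\perp r.\tag{3.14}$$
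Take $r(0)=-\chi(y/D)\operatorname{Re}Z(y)$. Then $\psi(0)\in H^\infty(\mathcal C_1)$, and $\psi(0)=\bar\psi(0)$ on $B_D$. A smooth solution exists as long as $\|r\|_{H^n}\le1$, and we work on such a time interval.

By Lemma 3.4, $Z$ and its derivatives up to order $J$ are $O(\eta\langle y\rangle e^{\epsilon|y|})$. With (3.13) and (A2), this gives
$$\|r(0)\|_{H^n}+\|\mathcal L\bar\psi\|_{H^n}+\|\mathcal L\bar\psi\|_{0,a}\le C\eta.$$

Let $\Pi$ remove the mean in $x_1$, and write $f=\Pi r$ and $r^\circ=r-f$. Then $f(0)=0$, and
$$\partial_tf+\mathcal Lf+\Pi(\tilde u\cdot\nabla f)+\Lambda f=F,$$
$$F=-\mathcal L\bar\psi-(R_1\bar\psi+R_1f)\,\partial_yr^\circ-\Pi(R^\perp f\cdot\nabla\bar\psi)+R_2r^\circ\,\partial_1\bar\psi .$$
By (3.13) and Lemma A.1, $\|F\|_{0,a}\le C(\eta+\|r\|_{H^n}+\|f\|_{0,a})$.

**Step 3. The weighted estimate.** By (A1) and Lemma A.1, $\|\mathcal Mf\|_{\sigma,1/a}\le C\delta\|f\|_{\sigma,a}$ for $\sigma=0,\frac12$. For small $\delta$, it follows that
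$$(\mathcal Af,f)\simeq\|f\|_{0,a}^2,\qquad|(\partial_t\mathcal A\,f,f)|\le C\|f\|_{0,a}^2.$$
The field $\tilde u$ is bounded in $W^{1,\infty}$. Integration by parts and (A.2) give
$$(\tilde u\cdot\nabla f+\Lambda f,af)\ge\tfrac12\|f\|_{1/2,a}^2-C\|f\|_{0,a}^2.$$
By duality,
$$|(\tilde u\cdot\nabla f+\Lambda f,\mathcal Mf)|\le C\|f\|_{1/2,a}\|\mathcal Mf\|_{1/2,1/a}\le C\delta\|f\|^2_{1/2,a}.$$
Fix $\delta$ with $C\delta\le\frac12$, and then fix $\epsilon$. Using (A3), we conclude that
$$\frac d{dt}(\mathcal Af,f)\le C\big(\|f\|_{0,a}^2+\|r\|_{H^n}^2+\eta^2\big).\tag{3.15}$$

**Step 4. The Sobolev estimate.** In the $H^n$ estimate for (3.14), the undifferentiated term $U\partial_1$ is antisymmetric. The remaining terms coming from $\mathcal L$ involve only $f$ and have coefficients $O(\rho)$. Hence
$$\frac d{dt}\|r\|_{H^n}^2+2\|\Lambda^{1/2}r\|_{H^n}^2\le C\big(\|r\|_{H^n}^2+\eta^2+\|f\|_{n,\rho}^2\big).$$
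Interpolate on each unit strip, using Lemma A.1(i) and (A2). This gives
$$C\|f\|_{n,\rho}^2\le\|\Lambda^{1/2}r\|_{H^n}^2+C'\|f\|^2_{0,\rho^{2n+1}}\le\|\Lambda^{1/2}r\|_{H^n}^2+C''\|f\|^2_{0,a}.$$
Adding (3.15) and applying Gronwall's inequality, we obtain $\|r\|_{H^n}\le C\eta$. For small $\eta$ the bootstrap closes on $[0,T]$. Since $Z$ is also $O(\eta)$ in $C^n(B_D)$, and $n,D$ were arbitrary, the theorem follows. ∎

## 4. Applications to the Critical SQG Equation

### 4.1. Local density of solutions

**Theorem 4.1.** *Let $T>0$, $n\in\mathbb N$ and $\epsilon>0$. Let $K\subset\mathbb R^2$ be compact and $\phi\in C^\infty([0,T]\times\mathbb R^2)$. There is $\psi_0\in C_c^\infty(\mathbb R^2)$, equal to $\phi(0)$ on $K$, whose solution $\psi$ of (1.1) satisfies*
$$\sup_{0\le t\le T}\ \max_{|\beta|\le n}\ \sup_{x\in K}|\partial_x^\beta(\psi-\phi)(t,x)|<\epsilon .$$
*For all large $L$, the same bound holds for the solution on $(\mathbb R/2\pi L\mathbb Z)^2$ with the periodized datum.*

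*Proof.* Let $\mathcal U\subset\mathcal S(0)$ be the set of solutions with data in $C_c^\infty(\mathbb R^2)$. Take a ridge velocity $v_P$ and a rigid velocity $\ell$ with $\Omega>0$. Theorems 3.3 and 3.6 and Lemma B.1 give
$$\mathcal S(v_P+\ell)\subset\overline{\mathcal S_{per}(v_P)}\subset\overline{\mathcal S_{per}(0)}\subset\overline{\mathcal U}\subset\overline{\mathcal S(0)}.$$
By (2.3), $\mathcal T_\ell\mathcal S(0)=\mathcal S(\tilde\ell)$ for a rigid velocity $\tilde\ell$. Applying Theorem 3.3 with $P=0$, and Lemma B.1 again, we obtain
$$\mathcal T_\ell\,\mathcal S(v_P+\ell)\subset\overline{\mathcal S(\tilde\ell)}\subset\overline{\mathcal S_{per}(0)}\subset\overline{\mathcal U}.$$
By Theorem 3.1, $\phi\in\overline{\mathcal U}$. This is the first assertion.

For the second, periodize $\chi_D\psi$. The kernels of $\Lambda$ and $R$ decay like $|x|^{-3}$ and $|x|^{-2}$. Hence the error in (1.1) tends to zero in $L^1H^{n+3}$ as $L\to\infty$ and then $D\to\infty$. Lemma 2.1 concludes the proof. ∎

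The rescaled function $\psi(Lt,Lx)$ is a solution on $\mathbb T^2=[-\pi,\pi]^2$. So every smooth evolution is also reproduced, at a small scale, by a solution on the standard torus.

**Corollary 4.2.** *Global smooth solutions of (1.1) with $|\psi|\le1$ on $[0,T]\times B_1$ have no common modulus of continuity on any open subset of this cylinder. Those that are positive on the cylinder satisfy no Harnack inequality there.*

*Proof.* For the first assertion, approximate $\frac12\sin(Nx_1)$ and let $N\to\infty$. For the second, approximate smooth functions with values in $(0,1)$ whose ratio between two given space-time points is arbitrarily large. ∎

Both properties hold in the interior for the linear equation. For (1.1), interior estimates such as those of [10] must therefore use information from outside the cylinder.

### 4.2. Physics-informed neural networks

Let $\psi$ be the periodic solution with smooth datum $\psi_0$. For a trial function $\hat\psi$ and an integer $s\ge0$, the generalization error of [1] is
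$$\mathcal E_G^2=(\mathcal E_G^i)^2+(\mathcal E_G^t)^2+(\mathcal E_G^b)^2+(\mathcal E_G^{per})^2+\lambda(\mathcal E_G^p)^2 .$$
Here $\mathcal E^i_G$ is the norm of the PDE residual in $L^2(0,T;H^s(\mathbb T^2))$, and $\mathcal E_G^t=\|\hat\psi(0)-\psi_0\|_{H^s(\mathbb T^2)}$. The terms $\mathcal E_G^b$ and $\mathcal E_G^{per}$ measure the lack of periodicity. They vanish on periodic functions and are continuous on $C_TC^{s+1}([-6\pi,6\pi]^2)$. The penalty is $\mathcal E_G^p=\|\hat\psi\|_{L^2(0,T;H^{s+3}(\mathbb T^2))}$.

For the operators $\tilde\Lambda,\tilde R$, the total error $\mathcal E=\|\psi-\hat\psi\|_{L^2(0,T;H^s(\mathbb T^2))}$ is estimated in [1, Section 4.2] by
$$\mathcal E^2\le C\,\mathcal E_G^2\,(1+\lambda^{-1/2})\,e^{C+\mathcal E_G/\sqrt\lambda}.\tag{4.1}$$
The whole-plane operators $\Lambda,R$ also agree with the periodic ones on periodic functions, so they are another natural choice in $\mathcal E^i_G$.

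**Theorem 4.3.** *Define $\mathcal E_G^i$ with the whole-plane operators. Let $\phi$ be any smooth periodic function with $\phi(0)=\psi_0$. There are smooth trial functions $\hat\psi_j$, whose PDE residual vanishes on all of $[0,T]\times\mathbb R^2$, such that*
$$\mathcal E_G^i=\mathcal E_G^t=0,\qquad\mathcal E_G^b+\mathcal E_G^{per}\to0,\qquad\sup_j\mathcal E_G^p<\infty,\qquad\hat\psi_j\to\phi\ \text{ in }C_TH^s(\mathbb T^2).$$
*The same holds for $\tanh$ networks multiplied by spatial cutoffs, with the PDE and initial residuals tending to zero instead of vanishing. In particular, (4.1) fails for these operators.*

*Proof.* Apply Theorem 4.1 with $K=[-6\pi,6\pi]^2$, $n=s+3$ and $\epsilon=1/j$. This gives the first assertion.

As $D\to\infty$, $\chi_D\hat\psi_j\to\hat\psi_j$ in $C^1([0,T];H^{s+5}(\mathbb R^2))$. On a compact set, $\tanh$ networks are dense in every $C^k$ [18]. So $\hat\psi_j$ is a limit, in the same norm, of networks multiplied by cutoffs. All the residuals are continuous in this norm.

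Finally, take $\phi\ne\psi$. For fixed $\lambda$, we have $\mathcal E_G\to\sqrt\lambda\,\|\phi\|_{L^2H^{s+3}}$. Inequality (4.1) would then give $\|\psi-\phi\|^2_{L^2H^s}\le C_\phi(\lambda+\sqrt\lambda)$ for every $\lambda>0$, which is impossible. ∎

The same proof applies if periodicity is penalized on any larger bounded set.

### 4.3. Conclusion

On a bounded set, the unforced critical SQG equation imposes no restriction that survives uniform limits. The finite range of the operators in [1] is thus essential to an estimate like (4.1). With the untruncated operators, even an identically zero PDE residual does not compensate for the absence of information about the far field.

Our result has three limitations. The approximation does not include time derivatives or the velocity, which oscillate rapidly. We give no bound on the size of the datum. On a fixed torus, we reproduce a given evolution only after rescaling it to a small window.

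## Appendix A. Weighted Estimates on the Cylinder

Functions in this appendix are defined on $\mathcal C_1$ and have zero mean in $x_1$. A weight $h(y)>0$ is *admissible* if $\log h$ is $\frac1{20}$-Lipschitz.

A multiplier $\mathfrak q(k,\xi)$ has *order* $l$ if it is holomorphic in $\xi$ for $|\operatorname{Im}\xi|<\frac12(|k|+|\operatorname{Re}\xi|)$ and is $O((|k|+|\xi|)^l)$ there. This covers the powers of $\Lambda$, the multipliers $R_i$ and $\mathfrak m$, their products, and their derivatives in $\xi$.

Let $T_{F,\mathfrak q}$ act on the $k$-th mode with kernel $F(y,y')\check{\mathfrak q}(k,y-y')$. We say that $F$ has *size* $h$ if $|\partial^\beta F|\le h(y)e^{|y-y'|/10}$ for $|\beta|\le J-1$. Comparing kernels shows that, for a function $\omega(y)$,
$$[\mathfrak q,\omega]=-i\,T_{F,\partial_\xi\mathfrak q},\qquad F=\int_0^1\omega'(y+\tau(y'-y))\,d\tau.\tag{A.1}$$
Let $\vartheta_j=\vartheta(y-j)$, $j\in\mathbb Z$, be a smooth partition of unity with $\operatorname{supp}\vartheta\subset[-1,1]$.

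**Lemma A.1.** *Let $h,h_1,h_2$ be admissible, and let $J$ be large in terms of $\sigma$ and $l$. The following hold, with constants independent of the weights.*

*(i) $\|f\|_{\sigma,h}^2\simeq\sum_jh(j)\|\vartheta_jf\|^2_{H^\sigma}$.*

*(ii) If $\mathfrak q$ has order $l$ and $F$ has size $(h_1/h_2)^{1/2}$, then $\|T_{F,\mathfrak q}f\|_{\sigma-l,h_2}\le C\|f\|_{\sigma,h_1}$.*

*Proof.* We claim that
$$\|\vartheta_iT_{F,\mathfrak q}\vartheta_j\|_{H^\sigma\to H^{\sigma-l}}\le C(h_1/h_2)^{1/2}(i)\,e^{-|i-j|/5}.$$
For $|i-j|\le4$, expand $\vartheta_i(y)\vartheta_j(y')F$ in a Fourier series on a box of fixed size. This writes the operator as an absolutely convergent sum of products of $\mathfrak q$ with modulated cutoffs.

For $|i-j|>4$, shift the contour in $\xi$. For $|y|\ge1$, this bounds $\check{\mathfrak q}(k,y)$ and each of its derivatives by $Ce^{-|ky|/3}$, which proves the claim.

Schur's test now gives (ii) for the norms on the right-hand side of (i). Applying this to $\Lambda^\sigma$ and $\Lambda^{-\sigma}$ gives (i). ∎

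In particular, if $\mathfrak q$ has order $-2$ and $F$ has size $h$, then
$$|(T_{F,\mathfrak q}\partial_1f,\partial_1f)|\le C\|\partial_1f\|^2_{-1,h}=C\int h|R_1f|^2 .$$
If $|h^{(j)}|\le Ch$ for $j\le J$, then applying (A.1) to $[\Lambda^{1/2},h]$ gives
$$(\Lambda f,hf)\ge\tfrac12\|f\|_{1/2,h}^2-C\|f\|_{0,h}^2.\tag{A.2}$$

## Appendix B. From Cylinders to the Plane

We use the following form of global regularity. Every datum in $H^\infty(\mathbb R^2)$ gives a unique global smooth solution of (1.1), and $\sup_t\|\psi(t)\|_{W^{1,\infty}}$ is bounded in terms of $\|\psi(0)\|_{W^{1,\infty}}$ alone. This is the preservation of a modulus of continuity, proved in [19] on the torus and in [15, Section 3] on the plane.

For noninteger $\sigma>1$, the standard Hölder estimate for transport equations [6, Chapter 3] applies, because $\Lambda$ obeys the maximum principle on each dyadic block. It reads
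$$\|\psi(t)\|_{C^\sigma}\le C\|\psi(0)\|_{C^\sigma}+C\int_0^t\big(\|\nabla\psi\|_{L^\infty}+\|\nabla R^\perp\psi\|_{L^\infty}\big)\|\psi\|_{C^\sigma}\,d\tau .$$
Also $\|\nabla R^\perp\psi\|_{L^\infty}\le C(1+\|\psi\|_{W^{1,\infty}})\log(e+\|\psi\|_{C^\sigma})$. Hence $\|\psi\|_{C_TC^\sigma}$ is bounded in terms of $T$ and $\|\psi(0)\|_{C^\sigma}$.

**Lemma B.1.** *$\mathcal S_{per}(0)\subset\overline{\mathcal U}$.*

*Proof.* Let $m+w\in\mathcal S_{per}(0)$. Let $w_D$ be the solution on the plane with datum $\chi_Dw(0)$. By the preceding remarks, each spatial derivative of $w_D$ is bounded uniformly in $D\geq1$.

The weight $h=\langle x\rangle^{-3/2}$ belongs to the Muckenhoupt class $A_2$, so $R$ is bounded on $L^2(h\,dx)$ [23, Chapter V]. This space contains $w$, and $R$ acts on $w$ as it does on the cylinder. Moreover, $|\nabla h|+|\Lambda h|\le Ch$.

The difference $r=w_D-w$ is uniformly bounded and solves
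$$\partial_tr+(R^\perp w+R^\perp r)\cdot\nabla r+R^\perp r\cdot\nabla w+\Lambda r=0 .$$
Using the pointwise inequality $2r\Lambda r\ge\Lambda(r^2)$ of [11], we get
$$\frac d{dt}\int r^2h\le C\int\big(r^2+|r||R^\perp r|\big)h\le C\int r^2h .$$
Thus $r\to0$ in $C_TL^2(h\,dx)$ as $D\to\infty$. By interpolation, $r\to0$ in $C_TC^\infty_{loc}$.

To restore the constant, fix $D$ and put $\bar\psi=m\,e^{-t\Lambda}\chi_{D'}$. This function is radial, so it solves (1.1). As $D'\to\infty$, it converges locally to $m$. Its velocity converges locally to zero and stays bounded with all its derivatives. The sum $w_D+\bar\psi$ solves (1.1) up to the error
$$R^\perp\bar\psi\cdot\nabla w_D+R^\perp w_D\cdot\nabla\bar\psi,$$
which tends to zero in $L^1H^n$. Its datum is compactly supported and equals $m+w(0)$ on $B_D$ when $D'\ge D$. Lemma 2.1 completes the proof. ∎
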